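# How Many Switches Does Switching-Based MPC for Piecewise Affine Systems Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching ADMM treats the non-convex model predictive control (MPC) problem of a piecewise affine (PWA) network by moving between adjacent convex pieces until a cut-off is reached. This paper bounds the cut-off required by any scheme that makes only such moves, whatever its switching rule.

First, we construct a contractive two-region system that satisfies the stability assumptions of switching ADMM and whose MPC problem has a single local minimum. From a fixed state and the zero initial guess, every cut-off below $2^{N-3}$, with $N$ the horizon, gives a closed-loop suboptimality that grows without bound with one cost weight. A suitable rule reaches the optimum in $2^{N-2}$ switches.

Second, for every continuous, non-monotone, scalar two-region system with a bounded additive input and no state or terminal constraints, we determine the largest switching distance up to a polynomial factor. It is polynomial, $N^{\Theta(\log N)}$, or exponential. For symmetric expanding dynamics the transition occurs at an explicit input bound, given by the Thue–Morse product.

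Third, for a ring of $M$ five-region subsystems with convex costs, checking global feasibility before each switch forces $2^{\Theta(MN)}$ parallel rounds to reach a local minimum from a given feasible guess.

**Index Terms.** Distributed model predictive control, piecewise affine systems, switching ADMM, lower bounds, kneading theory.

## I. Introduction

Fixing the region that a PWA system occupies at each prediction step turns its MPC problem into a convex program [2]. This suggests an alternative to mixed-integer programming: work on one convex piece, and pass to a neighboring piece when the predicted trajectory reaches a region boundary.

Mallick, Dabiri, and De Schutter [1] developed a distributed version of this idea, based on the alternating direction method of multipliers (ADMM). Their subsystems change switching sequences during the first $T_{\rm cut}$ iterations and then hold them fixed. Agreement on shared states, recursive feasibility, and stability are proved under suitable assumptions, and the experiments use cut-offs of at most 100.

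Three improvements suggest themselves. One could seek a moderate cut-off that guarantees a local minimum. One could bound the closed-loop loss relative to centralized MPC, which [1] names as future work. Finally, one could replace the coupling assumption of [1] by a feasibility check before each switch, as proposed in [1, Remark 2]. Poor local minima are a known obstacle to the second goal [1, Appendix C]. We study a different obstacle: the good pieces may be too far away.

Other local methods for hybrid problems have local convergence [3] or finite termination [4] guarantees, but these do not determine the distance between pieces. Exponential examples are known for the simplex method [5] and for descending local search in binary quadratic programming [6]. Chains of tent maps underlie Nesterov's nonsmooth Chebyshev–Rosenbrock function [7] and depth separations for neural networks [8].

The closest work on distances is that of Gaines and Bi [9]. They bound the diameter of the region graph of a ReLU network and give a network with a one-dimensional input for which it is exponential in the depth. In MPC there is a new input at every step, and these inputs can create shortcuts. We are not aware of earlier lower bounds on switching distances in this setting.

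This paper makes three contributions.

1. Under the assumptions of [1], a cut-off of order $2^N$ can be necessary for any suboptimality bound that is uniform over the costs, even when there are no spurious local minima (Theorem 1).
2. For continuous, non-monotone, scalar two-region systems with only input constraints, we characterize exactly when the inputs remove the exponential growth (Theorem 2 and Corollary 1).
3. With general convex costs, feasibility-checked switching can need a number of rounds exponential in the number of subsystems, already for $N=2$ (Theorem 3).

The lower bounds cover all rules that move between adjacent pieces, including rules that accept cost increases or know the optimum. They do not cover restarts or jumps between non-adjacent pieces.

The ordering of itineraries and the period-doubling substitution used below come from kneading theory [10]. The Thue–Morse transition for the resulting sets of words is also known from the theory of unique expansions [11], [12]. What is new in Theorem 2 is the two-sided comparison of these word counts with the switching distance of a controlled system.

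Section II gives the setting. Sections III, IV, and V prove the three results, and Section VI concludes.

## II. Preliminaries

### A. Notation

For distinct binary words $a,b$ of equal length, write $a<b$ if $a_1+\dots+a_k$ is even at the first position $k$ where they differ. This is the order of the reflected Gray code. Thus

$$0a<1b,\qquad 0a<0b\iff a<b,\qquad 1a<1b\iff a>b .$$

The largest word of each length is $10\cdots0$. Words with a common prefix form an interval, and truncation preserves $\le$. If $t$ is the largest word of its length, possibly empty, then $p0t$ and $p1t$ are consecutive for every prefix $p$.

The same order applies to infinite sequences. When a finite word is compared with an infinite sequence, including inside a minimum, the sequence is truncated to the length of the word.

### B. MPC for PWA Networks

We use the model of [1]. Subsystem $i\in\{1,\dots,M\}$ obeys

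$$x_i^+=A_i^{(l)}x_i+B_i^{(l)}u_i+c_i^{(l)}+\sum_{j\in\mathcal N_i}A_{ij}^{(l)}x_j,\qquad x_i\in P_i^{(l)} .$$

It has convex constraints $x_i\in\mathcal X_i$ and $u_i\in\mathcal U_i$, and possibly linear constraints coupling it to its neighbors $\mathcal N_i$. All dynamics in this paper are continuous, so the regions are taken to be closed.

The problem $\mathcal P(x)$ minimizes the sum of convex stage costs $\ell_i$ over $k=0,\dots,N-1$ and terminal costs $V_{{\rm f},i}$, starting from $x$.

A trajectory *generates* the switching sequence $s_i$ if $x_i(k)\in P_i^{(s_i(k))}$ for $k=0,\dots,N$. The feasible trajectories generating $s=(s_1,\dots,s_M)$ form a convex *piece*. The *local piece* of $s_i$ is defined in the same way from the constraints of subsystem $i$ alone, with local copies replacing its neighbors' states.

We refer to the following assumptions by their numbers in [1].

- **A1.** Whenever all local pieces are non-empty, so is the global piece.
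- **A2.** The number of ADMM iterations tends to infinity.
- **A3.** Every pair $(A_i^{(l)},B_i^{(l)})$ is controllable, and $c_i^{(l)}=0$ in regions touching the origin.
- **A4.** There are terminal sets, containing the origin and lying in those regions, that are invariant under admissible switching linear feedback while the neighbors lie in their terminal sets.
- **A5.** The costs are positive definite quadratics. On the terminal set, under that feedback, the total terminal cost decreases by at least the total stage cost.
- **A6.** An initial guess generating a non-empty piece is known.

### C. Switching Schemes

**Definition 1.** Two local sequences are *adjacent* if their local pieces intersect. A *switching scheme with cut-off $T$* starts from sequences generated by an initial guess and performs at most $T$ rounds. In each round, every subsystem may replace its sequence by an adjacent one. Each subsystem returns a point of a local piece that it has visited.

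No restriction is placed on computation or communication.

For continuous dynamics, switching ADMM [1, Algorithm 3] is such a scheme, with $T=T_{\rm cut}$. Indeed, its local iterate lies in the current local piece, and any new sequence is generated by that same iterate. This holds for every penalty parameter, tie-breaking rule, and number of ADMM iterations. It also holds for the stabilizing controller [1, Algorithm 5], whose safeguard can only restore the initial guess.

## III. Exponential Cut-Off With a Single Local Minimum

### A. The System

One subsystem suffices. Let $x=(q,r,z)$ and

$$q^+=\tfrac12|q-r|,\qquad r^+=\tfrac18(r+z),\qquad z^+=\tfrac18r+u, \tag{1}$$

with

$$\mathcal X=\{0\le q\le1,\ 0\le z\le r\le1\},\qquad \mathcal U=[-1,1].$$

The regions are $P^{(0)}=\mathcal X\cap\{q\ge r\}$ and $P^{(1)}=\mathcal X\cap\{q\le r\}$. The terminal set is $\mathcal X_{\rm T}=\frac12\mathcal X$. Both system matrices have squared Frobenius norm $35/64$, so for a fixed input (1) is a Euclidean contraction.

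For a weight $\gamma\ge11$, define

$$V_{\rm f}(x)=q^2+r^2+\gamma z^2,\qquad Kx=-\frac{\gamma r}{8(\gamma+1)},$$

$$\ell(x,u)=V_{\rm f}(x)-\frac{(q-r)^2}{4}-\frac{(r+z)^2}{64}-\frac{\gamma r^2}{64(\gamma+1)}+u^2 .$$

Completing the square in $u$ gives

$$\ell(x,u)+V_{\rm f}(x^+)-V_{\rm f}(x)=(\gamma+1)(u-Kx)^2 . \tag{2}$$

**Lemma 1.** The system satisfies A1 and A3–A6, and the zero input sequence is feasible. For every $x\in\mathcal X$ and $N\ge1$, the only local minimizer of $\mathcal P(x)$ is the trajectory of $u=Kx$.

*Proof.* A1 is vacuous for one subsystem. In either region the vectors

$$B=(0,0,1),\qquad AB=(0,\tfrac18,0),\qquad A^2B=(\pm\tfrac1{16},\tfrac1{64},\tfrac1{64})$$

are independent, and there are no affine terms. This gives A3.

Both $u=0$ and $u=Kx$ give $0\le z^+\le r/8\le r^+$, so both leave $\mathcal X$ invariant. Moreover, for $0<\alpha\le1$,

$$x\in\alpha\mathcal X,\quad x^+\in\mathcal X\quad\Longrightarrow\quad x^+\in\tfrac\alpha2\mathcal X . \tag{3}$$

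This gives A4 and A6, and shows that the state constraints imply the terminal constraint.

The three terms subtracted in $\ell$ sum to at most $\frac{35}{64}\|x\|^2$. Hence $\ell$ is positive definite, and (2) gives A5.

By (2), the objective of $\mathcal P(x)$ equals

$$V_{\rm f}(x)+(\gamma+1)\sum_{k=0}^{N-1}\big(u(k)-Kx(k)\big)^2 .$$

Suppose a feasible trajectory has a non-zero summand, and let $k$ be the last such index. Move $u(k)$ linearly toward $Kx(k)$, and apply $K$ afterwards. Convexity and invariance of $\mathcal X$ keep this continuous deformation feasible, and the cost strictly decreases along it. $\square$

### B. The Lower Bound

Let $J$ denote the infinite sum of closed-loop stage costs, and let $J_{\rm cent}$ be its value under centralized MPC solved to global optimality.

**Theorem 1.** Consider (1) with $\gamma\ge11$, $N\ge3$, initial state $x(0)=(\frac78,1,0)$, and the zero initial guess.

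(i) Suppose the first input is computed by a switching scheme with cut-off $T<2^{N-3}$. Then, for any subsequent inputs that keep the state in $\mathcal X$,

$$\frac{J}{J_{\rm cent}}\ \ge\ 1+\frac{\gamma+1}{1808}. \tag{4}$$

In particular, (4) holds for [1, Algorithm 5] whenever $T_{\rm cut}<2^{N-3}$, including under A2.

(ii) There is a switching scheme that returns the global minimizer after at most $2^{N-2}$ switches.

*Proof.* Along every feasible trajectory $r>0$. Put $\theta=1-q/r$. Region 0 corresponds to $\theta\le0$ and region 1 to $\theta\ge0$. From (1),

$$\theta^+=1-m|\theta|,\qquad m=\frac{4}{1+z/r}\in[2,4]. \tag{5}$$

Let $\omega=z(1)/r(1)=1+8u(0)\in[0,1]$. Then

$$\theta(0)=\tfrac18,\qquad\theta(1)=\tfrac12,\qquad\theta(2)=1-\frac2{1+\omega}.$$

(i) If $\theta(k)=0$, then (5) gives $\theta(k+1)=1$ and $\theta(j)\le-1$ for all $j\ge k+2$ within the horizon. Thus a feasible trajectory meets the region boundary at most once, and the letters following that meeting are $10\cdots0$.

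Consequently, one switch either leaves the word

$$\sigma=s(3)s(4)\cdots s(N)$$

unchanged or replaces it by a consecutive word in the Gray order. This is the move rule of the Chinese rings puzzle.

The zero guess has $\omega=1$ and $\theta(2)=0$. It therefore starts at $\sigma=10\cdots0$, the largest word. There are $2^{N-3}$ words beginning with 1, so $s(3)=1$ in every piece reached by fewer than $2^{N-3}$ switches.

On such a piece $\theta(3)\ge0$. By (5), $|\theta(2)|\le\frac12$, and hence $\omega\ge\frac13$. It follows that

$$u(0)-Kx(0)=\frac18\Big(\omega-\frac1{\gamma+1}\Big)\ge\frac1{32}.$$

By (3), the closed-loop state tends to zero. Summing (2) gives

$$J\ge V_{\rm f}(x(0))+\frac{\gamma+1}{1024}.$$

Lemma 1 and (2) give $J_{\rm cent}=V_{\rm f}(x(0))=113/64$, which proves (4). Since $x(0)\notin\mathcal X_{\rm T}$, the controller of [1, Algorithm 5] does compute its first input by a switching scheme.

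(ii) Every non-empty piece has $s(0)=s(1)=1$. If $s(2)=1$, then $\theta(2)=0$, which determines all later letters. Hence there are at most $2^{N-2}+1$ non-empty pieces.

Minimize over the current piece. If the solution belongs to another piece with a smaller minimum, switch to that piece. No piece is visited twice. At termination the solution minimizes every piece containing it. Since there are finitely many closed pieces, it is a local minimizer, and Lemma 1 shows that it is global. $\square$

*Remark 1.* For a fixed cut-off, a longer horizon can therefore be much worse. With two switches, the scheme in (ii) is optimal at $N=3$. With 100 switches, every scheme suffers the loss (4) for all $N\ge10$.

*Remark 2.* The inequality $\omega\ge\frac13$ uses only the local dynamics and constraints. It persists when the subsystem is coupled to any network through costs and constraints.

The example has the origin on the boundary of $\mathcal X$, and it uses the state constraints to limit the effect of late inputs. The next section uses no state constraints.

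## IV. Classification of Scalar Two-Region Systems

### A. Statement of the Result

Consider

$$x^+=f(x)+u,\qquad x\in\mathbb R,\quad u\in\mathcal U, \tag{6}$$

where $\mathcal U$ is a compact interval of positive length. The map $f$ is continuous, affine and increasing on $P^{(0)}=(-\infty,0]$, and affine and decreasing on $P^{(1)}=[0,\infty)$. Every continuous non-monotone scalar map with two affine regions has this form after an affine change of coordinates. There are no state or terminal constraints.

For an interval $I$, let $G_n(I)$ be the graph of words generated by trajectories $(x_1,\dots,x_n)$ with $x_1\in I$. Two words are adjacent if one such trajectory generates both. This graph is connected, because the trajectories form a connected set covered by finitely many closed pieces. Define

$$D_N=\max_{x\in\mathbb R}\ \operatorname{diam}G_N\big(f(x)+\mathcal U\big).$$

This is the largest switching distance at horizon $N$. The letter of the measured state is omitted, as it does not affect the pieces.

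The quantity $D_N$ determines the cut-off needed by an ideal rule to reach the global optimum. Indeed, $D_N$ switches always suffice. Conversely, all pieces containing a given trajectory are mutually adjacent. So at a maximizing state, for any cost with a unique global minimizer, some starting piece requires at least $(D_N-1)/2$ switches.

Let $\nu_1\cdots\nu_n$ be the smallest word in $G_n(f(0)+\mathcal U)$. Every trajectory can be extended, so these words are the prefixes of one infinite sequence $\nu$.

For an infinite sequence $\lambda$, call a word *$\lambda$-tame* if each of its suffixes, including the word itself, is at most $\lambda$. Let $F_n(\lambda)$ count the $\lambda$-tame words of length $n$.

This count is non-decreasing in $\lambda$. It is also non-decreasing in $n$: if $\lambda_1=1$, prefixing 0 preserves tameness, and if $\lambda_1=0$, then $F_n(\lambda)=1$.

Finally, let $\phi$ be the substitution $1\mapsto10$, $0\mapsto11$, and let

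$$\nu^*=10111010\,10111011\cdots$$

be its fixed point.

**Theorem 2.** For every system (6) there is a constant $C>0$ such that, for all $N\ge1$,

$$\frac{F_N(\nu)-N-1}{CN}\ \le\ D_N\ \le\ 4N^2F_N(\nu). \tag{7}$$

Consequently, with constants depending on the system,

$$D_N=\begin{cases}N^{O(1)},&\nu<\nu^*,\\ N^{\Theta(\log N)},&\nu=\nu^*,\\ 2^{\Theta(N)},&\nu>\nu^*.\end{cases}$$

In the next two subsections, "tame" means $\nu$-tame and $F_n=F_n(\nu)$.

### B. Words That Cannot Be Bypassed

**Lemma 2.** A walk in $G_n(I)$ visits every tame word lying between its endpoints.

*Proof.* It suffices to show that no tame word lies strictly between two adjacent words. Write those words as $p0a$ and $p1b$.

A trajectory generating both is at zero immediately after the prefix $p$. Its next state, if any, lies in $f(0)+\mathcal U$, so $a,b\ge\nu$.

A word strictly between the two has the form $p0c$ with $c>a$, or $p1c$ with $c>b$. Its suffix $c$ exceeds $\nu$, so it is not tame. $\square$

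### C. A Small Connected Set of Words

For the upper bound, we show that a suffix exceeding $\nu$ can always be replaced by $\nu$.

**Lemma 3.** If a trajectory starting at $x_0$ generates $sa$, where $s$ is a letter and $a>\nu$ has length $n$, then some trajectory starting at $x_0$ generates $s\nu_1\cdots\nu_n$.

*Proof.* Denote the given trajectory by $(x_0,\dots,x_n)$. Choose a trajectory $(\zeta_0,\dots,\zeta_n)$ with $\zeta_0=0$ whose last $n$ states generate $\nu_1\cdots\nu_n$. Put $\varepsilon_k=(-1)^{\nu_1+\dots+\nu_k}$, with $\varepsilon_0=1$.

At the first position $j$ where $a$ and $\nu$ differ, the definition of the order gives $\varepsilon_{j-1}(x_j-\zeta_j)\ge0$. Let $k\in\{1,\dots,j\}$ be the first index with $\varepsilon_{k-1}(x_k-\zeta_k)\ge0$. We claim that

$$\varepsilon_{k-1}f(x_{k-1})\le\varepsilon_{k-1}f(\zeta_{k-1}).$$

For $k=1$ this holds because $f$ is largest at zero. For $k>1$, both states lie in region $\nu_{k-1}$, where the slope of $f$ has sign $\varepsilon_{k-1}\varepsilon_{k-2}$. The claim then follows from $\varepsilon_{k-2}(x_{k-1}-\zeta_{k-1})<0$.

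Therefore

$$\varepsilon_{k-1}\big(\zeta_k-f(\zeta_{k-1})\big)\le\varepsilon_{k-1}\big(\zeta_k-f(x_{k-1})\big)\le\varepsilon_{k-1}\big(x_k-f(x_{k-1})\big).$$

So $\zeta_k-f(x_{k-1})$ lies between two elements of $\mathcal U$. The required trajectory is $(x_0,\dots,x_{k-1},\zeta_k,\dots,\zeta_n)$. $\square$

Define a length-preserving map $R$ on words by fixing the empty word and setting

$$R(sa)=s\,R\big(\min(a,\nu)\big)$$

for each letter $s$. Lemma 3 and induction on the length give the following property.

**(P)** If a trajectory from a given state generates $w$, then some trajectory from that state generates $R(w)$.

**Lemma 4.** On words of length $n\ge1$, the map $R$ takes at most $2nF_n$ values.

*Proof.* Let $k\ge1$ be the first index with $w_{k+1}\cdots w_n>\nu$, and put $k=n$ if there is none. Then

$$R(w)=w_1\cdots w_k\,R(\nu_1\cdots\nu_{n-k}).$$

The word $w_2\cdots w_k$ is tame, since each of its suffixes is a prefix of a word that is at most $\nu$. The number of values is thus at most $\sum_{k=1}^n2F_{k-1}\le2nF_n$. $\square$

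**Lemma 5.** If $R(a)$ and $R(b)$ are vertices of $G_n(I)$, then they are joined in $G_n(I)$ by a walk through words $R(c)$ with $c$ between $a$ and $b$. In particular, their distance is at most $2nF_n$.

*Proof.* We use induction on $n$. For $n=1$, either the letters agree, or $0\in I$ and they are adjacent. Let $n>1$.

*Case 1: $a=sa'$ and $b=sb'$.* By symmetry assume $a'\le b'$. Choose trajectories starting in $I$ that generate $R(a)$ and $R(b)$. Let $I'\subseteq I\cap P^{(s)}$ be the segment between their first states.

Put $\bar a=\min(a',\nu)$ and $\bar b=\min(b',\nu)$. Then $R(\bar a)$ and $R(\bar b)$ are vertices of $G_{n-1}(f(I')+\mathcal U)$. By induction they are joined through words $R(\bar c)$ with $\bar a\le\bar c\le\bar b$.

Every trajectory starting in $f(I')+\mathcal U$ has a predecessor in $I'$. Prefixing $s$ therefore turns this walk into a walk in $G_n(I)$.

For each $\bar c$, the word $c'=\max(\bar c,a')$ lies between $a'$ and $b'$ and satisfies $\min(c',\nu)=\bar c$. Hence $sR(\bar c)=R(sc')$ has the required form.

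*Case 2: the first letters differ.* By symmetry let $a=0a'$ and $b=1b'$. Then $0\in I$. Let $t$ be the largest word of length $n-1$.

By (P), a trajectory starting in $f(0)+\mathcal U$ generates $R(\nu_1\cdots\nu_{n-1})$. Prefixing the state zero gives one trajectory that generates both $R(0t)$ and $R(1t)$, so these words are adjacent in $G_n(I)$.

Since $a\le0t<1t\le b$, applying Case 1 to the pairs $(a,0t)$ and $(1t,b)$ completes the walk.

The distance bound follows from Lemma 4 after deleting repetitions from the walk. $\square$

### D. Proof of Theorem 2

*Upper bound.* Let $(x_1,\dots,x_N)$, with $x_1\in f(x)+\mathcal U$, generate $w$. By (P), the words

$$w^{(k)}=w_1\cdots w_k\,R(w_{k+1}\cdots w_N),\qquad 0\le k\le N-1,$$

are vertices of $G_N(f(x)+\mathcal U)$. They satisfy $w^{(N-1)}=w$ and $w^{(0)}=R(w)$.

For $k\ge1$, the words $w^{(k)}$ and $w^{(k-1)}$ share their first $k$ letters. Their remaining parts are

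$$R(w_{k+1}\cdots w_N)\quad\text{and}\quad R\big(\min(w_{k+1}\cdots w_N,\nu)\big).$$

By (P), applied at $x_{k+1}$ and at $x_k$ respectively, both are vertices of $G_{N-k}(f(x_k)+\mathcal U)$. Apply Lemma 5 and prefix the fixed states $x_1,\dots,x_k$. This connects $w^{(k)}$ to $w^{(k-1)}$ in at most $2NF_N$ steps.

Any two vertices $w,w'$ can thus be connected through $R(w)$ and $R(w')$ in at most

$$\big(2(N-1)+1\big)\,2NF_N\le4N^2F_N$$

steps.

*Lower bound.* If $\nu$ does not begin with $10$, no tame word contains $10$. Then $F_N\le N+1$ and there is nothing to prove. Assume that $\nu$ begins with $10$.

Let $I_0$ be the convex hull of $\{0\}\cup(f(0)+\mathcal U)$, and put $I=f(I_0)+\mathcal U$. The compact interval $I$ is the union of finitely many intervals $f(x)+\mathcal U$, with consecutive ones intersecting. Let $C$ be their number. The corresponding consecutive graphs share a vertex, so for $m\le N$,

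$$\operatorname{diam}G_m(I)\le CD_m\le CD_N .$$

The last inequality follows by extending the endpoints to length $N$ and truncating a walk between them.

Take a trajectory $(\zeta_1,\dots,\zeta_{m+1})$ starting in $f(0)+\mathcal U$ that generates $\nu_1\cdots\nu_{m+1}$. Both $\zeta_1$ and $\zeta_2$ lie in $I$. Hence $G_m(I)$ contains $\nu_1\cdots\nu_m$ and also $\nu_2\cdots\nu_{m+1}$, which begins with 0.

Every tame word of length $m$ beginning with 1 lies between these two words. By Lemma 2, there are at most $CD_N$ such tame words.

Each tame word of length $N$ is either zero or a block of zeros followed by a tame word beginning with 1. Therefore $F_N\le1+CND_N$, which proves (7).

The three growth rates follow from (7) and Lemma 6 in Appendix A. $\square$

### E. An Explicit Threshold

**Corollary 1.** Consider $x^+=1-\mu|x|+u$ with $\mu>1$, $|u|\le\delta$, $\delta>0$, and no state or terminal constraints. Put

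$$\delta^*(\mu)=\Big(1-\frac1\mu\Big)\prod_{i=0}^\infty\big(1-\mu^{-2^i}\big).$$

Then $D_N=2^{\Theta(N)}$ for $\delta<\delta^*$, $D_N=N^{\Theta(\log N)}$ for $\delta=\delta^*$, and $D_N=N^{O(1)}$ for $\delta>\delta^*$. For example, $\delta^*(2)=0.17509\ldots$

*Proof.* Put $t=1/\mu$. Let a trajectory start at $x_0=0$, let $x_1,x_2,\dots$ generate $w$, and set $\varepsilon_k=(-1)^{w_1+\dots+w_k}$. Since $|x_k|=-\varepsilon_k\varepsilon_{k-1}x_k$, induction gives

$$t^k\varepsilon_kx_{k+1}=\sum_{j=0}^k\varepsilon_j(1+u_j)t^j\ \ge\ Z_k:=\sum_{j=0}^k(\varepsilon_j-\delta)t^j .$$

Equality holds for the inputs $u_j=-\delta\varepsilon_j$.

The smaller continuation of a word has $\varepsilon_{k+1}=1$, and a trajectory generates it exactly when $\varepsilon_kx_{k+1}\le0$. By induction, the inputs $u_j=-\delta\varepsilon_j$ generate $\nu$, whose signs obey

$$\varepsilon_0=1,\qquad\varepsilon_{k+1}=1\iff Z_k\le0 . \tag{8}$$

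The signs of $\nu^*$ form the Thue–Morse sequence

$$\tau_0=1,\qquad\tau_{2k}=\tau_k,\qquad\tau_{2k+1}=-\tau_k,$$

because $\phi$ preserves the parity of the number of ones and both of its blocks begin with 1.

Define $H_k(t)=\sum_{j\ge0}\tau_{k+j}t^j$. Then $H_{2k}(t)=(1-t)H_k(t^2)$, so $H_0(t)=\prod_{i\ge0}(1-t^{2^i})>0$. We claim that

$$\tau_kH_k(t)\ge H_0(t)\qquad\text{for all }k\ge0,\ 0<t<1 . \tag{9}$$

For odd indices,

$$\tau_{2k+1}H_{2k+1}(t)=1+\tau_{2k+1}t(1-t)H_{k+1}(t^2)\ge\frac1{1+t}>1-t\ge H_0(t).$$

For even indices, (9) follows by induction from $H_{2k}(t)=(1-t)H_k(t^2)$.

Let $\delta=\delta^*=(1-t)H_0(t)$. If $\varepsilon_j=\tau_j$ for $j\le k$, then

$$Z_k=t^{k+1}\big(H_0(t)-H_{k+1}(t)\big).$$

Equations (8) and (9) give $\varepsilon_{k+1}=\tau_{k+1}$. Hence $\nu=\nu^*$.

For $\delta\ne\delta^*$ the two sign sequences must differ. Otherwise $Z_k$ would tend to $(\delta^*-\delta)/(1-t)\ne0$, and (8) would make $\tau$ eventually constant.

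With a common prefix fixed, $Z_k$ is strictly decreasing in $\delta$. The first disagreement therefore has $\varepsilon_{k+1}=1$ if $\delta>\delta^*$, and $\varepsilon_{k+1}=-1$ if $\delta<\delta^*$. These cases give $\nu<\nu^*$ and $\nu>\nu^*$, respectively. Theorem 2 completes the proof. $\square$

## V. Feasibility-Checked Switching in Networks

Call a switching scheme *checked* if its global piece is non-empty after every round. All subsystems may switch simultaneously, and successive global pieces need not intersect. This includes the modification proposed in [1, Remark 2].

Under A1 the check never rejects a move, so the subsystems can walk independently. With $L$ regions per subsystem, any reachable piece is then reachable within $L^{N+1}$ rounds, regardless of $M$. Without A1, this independence of $M$ is lost.

Let $M\ge2$ and $x_i=(d_i,e_i)$. Define the continuous function

$$\psi(d)=\begin{cases}-9,&|d|\le1,\\ 18|d|-27,&1\le|d|\le2,\\ 9,&|d|\ge2 .\end{cases}$$

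The breakpoints $-2,-1,1,2$ of $d_i$ define five regions, numbered 1 to 5 from left to right. The dynamics are

$$d_i^+=u_i,\qquad e_i^+=\psi(d_i)-d_{i+1}\ \ (i<M),\qquad e_M^+=\psi(d_M). \tag{10}$$

The constraints are

$$|d_i|,|u_i|\le15,\qquad|e_i|\le6\ \ (i<M),\qquad|e_M|\le9,\qquad|e_M-d_1|\le6 .$$

The costs are $\ell_i=V_{{\rm f},i}=e_i^2$ for $i<M$, together with $\ell_M=(e_M-d_1)^2$ and $V_{{\rm f},M}=0$.

The coupling graph is a ring, and there is no additional terminal constraint. This example belongs to the general convex-cost setting of [1, Section III]; A3–A5 are not claimed for it.

**Theorem 3.** Consider (10) with $M,N\ge2$ and $x_i(0)=(\frac43,0)$ for all $i$. Every local minimizer of $\mathcal P(x(0))$ is global, and the guess with all inputs equal to 3 is feasible. From this guess, every checked scheme needs at least

$$2^{M(N-1)+1}$$

rounds to reach a piece containing a local minimizer. Some checked scheme does so within $5^{M(N+1)}$ rounds.

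*Proof.* Put $h=M(N-1)$. Order the variables first by time and then around the ring:

$$b_0=d_M(0),\qquad b_{(k-1)M+i}=d_i(k),\qquad 1\le k\le N-1 .$$

For $1\le n\le h$, let $v_n=\psi(b_{n-1})-b_n$. When $n=(k-1)M+i$, this equals $e_{i-1}(k+1)$ if $i\ge2$, and $e_M(k)-d_1(k)$ if $i=1$.

Use as coordinates the $v_n$, the quantity $e_M(N)-d_1(N)$, and $d_2(N),\dots,d_M(N)$. They determine the trajectory recursively and continuously.

The constraints say precisely that the first two groups lie in $[-6,6]$ and the last in $[-15,15]$. All other constraints follow from $|\psi|\le9$, the initial state, and $e_i(1)=-\frac{13}3$ for $i<M$. The objective is a constant plus $\sum_{n=1}^hv_n^2$.

Thus the feasible set is homeomorphic to a box, and the local minimizers are exactly its points with $v=0$. Since $\psi(\frac43)=-3$, they have $b_1=-3$, in the interior of region 1. The stated guess is feasible and has $b_1=3$, in the interior of region 5.

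Connectedness gives a chain of intersecting pieces from the guess to a minimizer. There are at most $5^{M(N+1)}$ pieces, which proves the upper bound.

For the lower bound, let $\sigma_n$ be the region assigned to $b_n$. In every non-empty global piece, $|v_{n+1}|\le6$ gives

$$\sigma_n\in\{1,5\}\ \Longrightarrow\ \sigma_{n+1}=5,\qquad\sigma_n=3\ \Longrightarrow\ \sigma_{n+1}=1 \tag{11}$$

for $n<h$. Adjacent local sequences share a trajectory, so each $\sigma_n$ changes by at most one per round.

Let $T_n$ be the least number of checked rounds in which $\sigma_n$ passes from one of the values 1 and 5 to the other. Clearly $T_h\ge4$.

For $n<h$, such a passage visits the value 3. By (11), $\sigma_{n+1}$ must pass from 5 to 1 and back to 5 during it. Hence $T_n\ge2T_{n+1}$, and $T_1\ge2^{h+1}$. $\square$

## VI. Conclusions

The distance between convex pieces limits switching-based MPC even when there are no spurious local minima. Under the assumptions of [1], no rule restricted to adjacent switches can guarantee a local minimum from every feasible guess with a cut-off subexponential in the horizon. The same holds for a closed-loop approximation factor that is uniform over the costs. With general convex costs, feasibility checks can make the required number of rounds exponential in the network size as well.

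For the scalar two-region systems of Section IV, the boundary between polynomial and exponential distance is determined exactly. The polynomial bound there shows that short walks exist; it does not show that the ADMM rule finds them. That question remains open, as does a classification for more regions or higher dimensions.

## Appendix A: Growth of the Number of Tame Words

The following lemma is a form of the classical period-doubling transition [10], [12]. A proof is included to cover the finite-word conventions used here.

**Lemma 6.** The count $F_n(\nu)$ is $n^{O(1)}$ if $\nu<\nu^*$, is $n^{\Theta(\log n)}$ if $\nu=\nu^*$, and is $2^{\Theta(n)}$ if $\nu>\nu^*$.

*Proof.* The substitution $\phi$ preserves the parity of the number of ones, and $\phi(0)<\phi(1)$. Hence it strictly preserves the order.

Let $\lambda$ begin with 1. We show that the $\phi(\lambda)$-tame words are exactly the words

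$$0^a1^b\qquad\text{and}\qquad0^a1^b\phi(v)e, \tag{12}$$

where $a,b\ge0$, the word $v$ is $\lambda$-tame and begins with 1, and $e$ is empty or the letter 1.

A non-empty suffix of a word in (12) begins with 0, begins with $11$, equals 1, or has the form $\phi(v')e$ with $v'\le\lambda$. Each is at most $\phi(\lambda)$, which begins with $10$ and has a 1 in every odd position.

Conversely, write a $\phi(\lambda)$-tame word containing $10$ as $0^a1^by$, where $y$ starts at the first occurrence of $10$. We have $\phi(\lambda)\le\phi(10^\infty)=101^\infty$. A block $101^m0$ with $m$ even exceeds this sequence, so it cannot occur. Successive zeros of $y$ are therefore separated by an odd number of ones. Thus $y=\phi(v)e$, and order preservation shows that $v$ is $\lambda$-tame.

The representation (12) is unique. Counting the choices of $a$, $b$, and $v$ gives

$$F_n(\phi(\lambda))\le(n+1)^2F_{\lfloor n/2\rfloor}(\lambda),\qquad F_{4n}(\phi(\lambda))\ge2nF_n(\lambda). \tag{13}$$

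For the second inequality, take $e$ empty. There are $F_n(\lambda)-1$ possible words $v$ of length at most $n$, each with at least $2n$ choices of $(a,b)$. There are also $4n+1$ words of the form $0^a1^b$.

Now $F_n(1^\infty)=n+1$ and $F_n(10^\infty)=2^n$. Both $\phi^j(1^\infty)$ and $\phi^j(10^\infty)$ agree with $\nu^*$ in their first $2^j$ letters.

- If $\nu<\nu^*$, then $\nu<\phi^j(1^\infty)$ for some $j$. By (13), $F_n(\nu)\le(n+1)^{2j+1}$.
- If $\nu>\nu^*$, then $\nu>\phi^j(10^\infty)$ for some $j$. By (13), $F_{4^jn}(\nu)\ge2^n$, while always $F_n(\nu)\le2^n$.
- If $\nu=\nu^*$, iterating (13) gives $\log F_n(\nu)=O(\log^2n)$ and $F_{4^j}(\nu)\ge2^{j^2}$.

Monotonicity in $n$ completes the proof. $\square$
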